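# The limits of disaggregation in proximal bundle methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a Lipschitz sum of convex functions, each a maximum of at most $q$ affine pieces, when one oracle call returns an active piece of every summand. Given a bound on the diameter of the initial level set, a proximal bundle method with a separate model for each summand has error $O(\min\{K^{-1/2},q^{1/2}K^{-1},qK^{-3/2}\})$ after $K$ calls. The first two terms scale with the Lipschitz constant of the sum, and the third with the sum of the Lipschitz constants. None depends on the dimension or on the number of summands. In high dimension, no method using this oracle can improve the bound by more than a constant factor. With a single model, or with deletion of all inactive pieces, the error may stay of order $K^{-1/2}$ (up to a logarithm in the first case) for $q=2$ and every choice of proximal weights.

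*Key words:* Nondifferentiable minimization, bundle methods, decomposition, oracle complexity, lower bounds.

## 1. Introduction

This paper determines how much a bundle method can gain from the additive structure of the problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^n f_i(x)\quad\text{over all }x\in S. \tag{1.1}$$

Here $S\subset\mathbb R^N$ is closed and convex, and each $f_i$ is the maximum of at most $q$ affine functions, called its *pieces*, where $q\ge2$. The pieces are not known in advance. One *call* of the oracle at $y\in S$ returns, for every $i$, a piece $\bar f_i(\cdot\,;y)$ with $\bar f_i(y;y)=f_i(y)$.

Given a starting point $x^1\in S$, we describe the problem by three positive numbers $L\le\Lambda$ and $D$ such that:

- $f$ is $L$-Lipschitz on $\mathbb R^N$;
- the Lipschitz constants of the $f_i$ on $\mathbb R^N$ add up to at most $\Lambda$;
- the set $\{x\in S:f(x)\le f(x^1)\}$ has diameter at most $D$.

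The question comes from Kiwiel's paper on proximity control [6]. Its Section 4 proposes to speed up the proximal bundle method by modelling each $f_i$ separately. Following Ruszczyński [14], storage is limited by allowing linearizations with zero multipliers to be discarded. Tests 4–6 of [6] have the form (1.1), the last two with $q=2$. The paper gives no rate of convergence, and it leaves the way open for better rules for the proximal weights.

Rates for general convex functions came later. Kiwiel [7] proved an error bound $O(K^{-1/3})$ after $K$ calls. Liang and Monteiro [9], Díaz and Grimmer [4], and Liao and Zheng [10] obtained $O(K^{-1/2})$, which is optimal in high dimension [12]. These bounds show no benefit from separate models. The sharper bounds known for polyhedral problems depend on $n$ [2, 3], on the geometry of the pieces [5], or on the number of pieces of $f$ itself [11], which can be $q^n$. We know of no earlier bound for a bundle method that improves on $K^{-1/2}$ without such a dependence.

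We show that, when $N$ and $n$ are unrestricted, the best worst-case error after $K$ calls has the exact order

$$\rho(K)=D\min\left\{\frac{L}{K^{1/2}},\ \frac{q^{1/2}L}{K},\ \frac{q\Lambda}{K^{3/2}}\right\}. \tag{1.2}$$

The method of [6] with separate models attains this order if it keeps every piece it has seen and uses a simple weight rule that needs only $D$ (Theorem 3.5). No deterministic or randomized method does better on a ball of sufficiently high dimension (Theorem 4.1). Thus the additive structure improves the worst case precisely when the number of calls is large compared with the number of pieces of *one* summand.

Proximity control cannot produce this gain by itself. For $q=2$ and arbitrary weights, the method with a single model of $f$ can have error of order $LD/(\sqrt K\log K)$ in dimension $K$, even with unlimited storage (Theorem 5.2). With separate models from which all inactive pieces are deleted, it can have error of order $\Lambda D/\sqrt K$ in the plane (Theorem 5.3). Throughout we count oracle calls, not the work spent on subproblems.

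Section 2 states the method and Section 3 proves its rate. Section 4 contains the lower bound, and Section 5 the two examples. Earlier work is compared in Section 6, and Section 7 concludes.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $e^j$ for the $j$th unit vector, $\mathbb E$ for expectation, and $f_*$ for the optimal value of (1.1).

## 2. Derivation of the method

As in [6], the method generates centers $x^k$ and trial points $y^k$, with $y^1=x^1$. Let $g_i^k$ be the gradient of $\bar f_i(\cdot\,;y^k)$, and let $g^k=\sum_i g_i^k$. After $k$ calls we have the models

$$\hat f_i^k=\max_{j\le k}\bar f_i(\cdot\,;y^j),\qquad \hat f^k=\sum_{i=1}^n\hat f_i^k. \tag{2.1}$$

For a weight $u_k>0$, the next trial point and the predicted descent are

$$y^{k+1}=\operatorname*{argmin}_{x\in S}\{\hat f^k(x)+u_k|x-x^k|^2/2\},\qquad v_k=\hat f^k(y^{k+1})-f(x^k). \tag{2.2}$$

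Put $p^k=u_k(x^k-y^{k+1})$ and $\alpha_k=-v_k-|p^k|^2/u_k$. The optimality condition for (2.2) gives

$$f(x)\ge\hat f^k(x)\ge f(x^k)-\alpha_k+\langle p^k,x-x^k\rangle\qquad\forall x\in S.$$

Taking $x=x^k$ shows that $\alpha_k\ge0$, so $v_k\le0$. The values $f(x^k)$ will be nonincreasing, so every minimizer is within distance $D$ of $x^k$. Taking $x$ to be a minimizer, we get

$$\Delta_k:=f(x^k)-f_*\le V_k:=D|p^k|+\alpha_k. \tag{2.3}$$

For $D=1$, $V_k$ is the variation estimate in [6, (2.15)], where it helps to decide when to increase the weight. We use it to set the weight itself. This is a computable substitute for the ideal choice $u_k=\Delta_k/D^2$ of Díaz and Grimmer [4].

**Algorithm 2.1**

*Step 0 (Initialization).* Choose $m\in(0,1)$ and call the oracle at $y^1=x^1$. Stop if $g^1=0$. Otherwise set $u_1=|g^1|/D$ and $k=1$.

*Step 1 (Trial point).* Find $y^{k+1}$ and $v_k$ from (2.1)–(2.2). Stop if $v_k=0$. Otherwise call the oracle at $y^{k+1}$.

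*Step 2 (Descent test and weight).* If $f(y^{k+1})\le f(x^k)+mv_k$, make a *serious step*:

$$x^{k+1}=y^{k+1},\qquad u_{k+1}=\min\{u_k,V_k/D^2\}. \tag{2.4}$$

Otherwise make a *null step*: $x^{k+1}=x^k$ and $u_{k+1}=u_k$.

*Step 3.* Replace $k$ by $k+1$ and return to Step 1.

We have $v_k=0$ if and only if $V_k=0$. Hence the weights stay positive, and the method stops only at a minimizer. In that case we keep $x^k$ constant from then on.

Multiplying all $f_i$ by the same positive number does not change the iterates. The weights obey Step 5 of [6, Algorithm 2.1] with the lower bound $u_{\min}$ removed. Repeated pieces are stored once, so at most $qn$ pieces are kept. For $q=2$ this is within the storage $N+2n$ required in [6, Section 4].

## 3. Rate of convergence

Let $\varepsilon_k=f(y^{k+1})-\hat f^k(y^{k+1})$. We start from the estimate $\varepsilon_k\le2L|y^{k+1}-y^k|$ of [6, Remark 3.5]. With separate models, $2L$ can be replaced by a number that is small at most iterations. Define

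$$I_k=\{i:\hat f_i^k(y^{k+1})<f_i(y^{k+1})\},\qquad z^k=\sum_{i\in I_k}(g_i^{k+1}-g_i^k).$$

**Lemma 3.1.** *We have $\varepsilon_k\le|z^k|\,|y^{k+1}-y^k|$. Each $i$ belongs to at most $q-1$ of the sets $I_k$.*

**Proof.** Only the indices in $I_k$ contribute to $\varepsilon_k$. For each of them,

$$\begin{aligned}f_i(y^{k+1})-\hat f_i^k(y^{k+1})&\le f_i(y^{k+1})-f_i(y^k)-\langle g_i^k,y^{k+1}-y^k\rangle\\&\le\langle g_i^{k+1}-g_i^k,\,y^{k+1}-y^k\rangle.\end{aligned}$$

Summing gives the first assertion. If $i\in I_k$, the call at $y^{k+1}$ reveals a new piece of $f_i$. One piece is known from the first call, so this happens at most $q-1$ times. □

The last estimate of the next lemma uses only the Lipschitz constant of the sum, even though $\Lambda/L$ may be arbitrarily large.

**Lemma 3.2.** *Over the whole run,*

$$\max_k|z^k|\le2L,\qquad \sum_k|z^k|\le2q\Lambda,\qquad \sum_k|z^k|^2\le30qL^2.$$

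**Proof.** Let $G_i$ be the convex hull of the gradients of the pieces of $f_i$. The set $H_i=G_i-G_i$ is convex and symmetric. Every element of $\sum_iG_i$ is the gradient of an affine minorant of $f$ on $\mathbb R^N$, so its norm is at most $L$. Therefore

$$\Big|\sum_i h^i\Big|\le2L\qquad\text{whenever }h^i\in H_i\text{ for all }i. \tag{3.1}$$

This gives the first estimate. The elements of $G_i$ are bounded in norm by the Lipschitz constant of $f_i$, so the second estimate follows from Lemma 3.1.

For the third, let $k$ range over the finitely many indices with $I_k\ne\emptyset$. Put $T_i=\{k:i\in I_k\}$ and $\theta=1/q$. Take independent random variables $\sigma_k$, equal to $1$ and to $-1$ with probability $\theta/2$ each, and to $0$ otherwise. If exactly one $k\in T_i$ has $\sigma_k\ne0$, set

$$h^i=(1-\theta)^{q-|T_i|}\,\sigma_k\,(g_i^{k+1}-g_i^k).$$

Otherwise set $h^i=0$. Then $h^i\in H_i$, so $h=\sum_ih^i$ satisfies $|h|\le2L$ by (3.1).

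If $k\notin T_i$, then $\mathbb E\,\sigma_kh^i=0$ by independence. If $k\in T_i$, then

$$\mathbb E\,\sigma_kh^i=\theta(1-\theta)^{|T_i|-1}(1-\theta)^{q-|T_i|}(g_i^{k+1}-g_i^k).$$

Hence $\mathbb E\,\sigma_kh=\theta(1-\theta)^{q-1}z^k$. The variables $\sigma_k/\sqrt\theta$ are orthonormal, so Bessel's inequality, applied to each coordinate of $h$, gives

$$\theta(1-\theta)^{2(q-1)}\sum_k|z^k|^2\le\mathbb E|h|^2\le4L^2.$$

Finally, $(1-1/q)^{q-1}\ge1/\mathrm e$ and $4\mathrm e^2<30$. □

A *cycle* is a maximal run of iterations with the same center. At a null step,

$$\varepsilon_k>(1-m)|v_k|>0, \tag{3.2}$$

so $I_k\ne\emptyset$. By Lemma 3.1, every cycle with a nonoptimal center therefore ends with a serious step. We measure progress within a cycle by

$$w_k=f(x^k)-\min_{x\in S}\{\hat f^k(x)+u_k|x-x^k|^2/2\}=\frac{|p^k|^2}{2u_k}+\alpha_k. \tag{3.3}$$

Before termination, $0<w_k\le|v_k|$. In a cycle consisting of iterations $a,\dots,b$, call iteration $k$ *slow* if $a<k<b$ and $w_k\ge w_{k-1}/2$.

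**Lemma 3.3.** *Let iterations $a,\dots,b$ form a cycle with a nonoptimal center and weight $u$. At most $2+\log_2(L^2/(2uw_b))$ of them are not slow. The slow ones have $z^k\neq0$ and satisfy*

$$\sum_{k\text{ slow}}|z^k|^{-2}\le\frac{4}{(1-m)^2uw_b}.$$

**Proof.** For $a<k\le b$, strong convexity of subproblem $k-1$ and the inequality $\hat f^k\ge\hat f^{k-1}$ give, as in [6, (3.6)],

$$w_{k-1}-w_k\ge u|y^{k+1}-y^k|^2/2. \tag{3.4}$$

Since $x^a=y^a$, we have $\hat f^a\ge f(x^a)+\langle g^a,\cdot-x^a\rangle$, and so $w_a\le L^2/(2u)$. The nonincreasing sequence $w_a,\dots,w_b$ can thus halve at most $\log_2(L^2/(2uw_b))$ times. This proves the first assertion.

A slow step is null, so (3.2) and Lemma 3.1 give $(1-m)w_k<|z^k|\,|y^{k+1}-y^k|$. Using (3.4) and $w_{k-1}\le2w_k$, we obtain

$$\frac1{w_k}-\frac1{w_{k-1}}\ge\frac{u|y^{k+1}-y^k|^2}{4w_k^2}\ge\frac{u(1-m)^2}{4|z^k|^2}.$$

The left side is nonnegative for all $a<k\le b$, and its sum over these $k$ is at most $1/w_b$. □

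For the $l$th cycle, let $\bar u_l$ be its weight, $\bar\Delta_l$ the error of its center, and $\bar w_l$ its last value of $w_k$. Put $r=\lceil8/m\rceil$.

**Lemma 3.4.** *Suppose that cycles $1,\dots,\ell$ have nonoptimal centers. Then for $l\le\ell$:*

(i) $\bar u_lD^2\ge\bar u_{l+1}D^2\ge\bar\Delta_l$;

(ii) $\bar u_l\bar w_l\ge\bar u_{l+1}^2D^2/2$;

(iii) $\bar u_{l+r}\le\bar u_l/2$ *if* $l+r\le\ell+1$.

**Proof.** (i) We have $\bar u_1D^2=|g^1|D\ge\bar\Delta_1$. If $\bar u_lD^2\ge\bar\Delta_l$, then (2.3) and (2.4) give $\bar u_{l+1}D^2\ge\bar\Delta_l\ge\bar\Delta_{l+1}$.

(ii) Let $k$ be the last iteration of cycle $l$, and put $u'=\bar u_{l+1}$. Then $u'\le\bar u_l$ and $V_k\ge u'D^2$. Since $|p^k|^2/2\ge u'D|p^k|-(u'D)^2/2$,

$$\bar u_l\bar w_l=|p^k|^2/2+\bar u_l\alpha_k\ge u'V_k-(u'D)^2/2\ge(u'D)^2/2.$$

(iii) Suppose that $\bar u_{l+r}>\bar u_l/2$. Then (ii) gives $\bar w_j>\bar u_lD^2/8$ for $l\le j<l+r$. Cycle $j$ reduces $f$ by at least $m\bar w_j$. These $r$ cycles therefore reduce $f$ by more than $\bar u_lD^2\ge\bar\Delta_l$, which is impossible. □

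The point $x^K$ is available after $K$ calls, and we can now bound its error.

**Theorem 3.5.** *Under the assumptions of Section 1, Algorithm 2.1 satisfies*

$$f(x^K)-f_*\le C\rho(K)\qquad\text{for all }K\ge1,$$

*where $\rho$ is given by (1.2) and $C$ depends only on $m$.*

**Proof.** We may assume that $\Delta=\Delta_K>0$. Put $\kappa=LD/\Delta\ge1$, and let iteration $K$ belong to cycle $\ell$. By Lemma 3.4(i) and (iii),

$$\Delta/D^2\le\bar u_{\ell+1}\le2^{-\lfloor\ell/r\rfloor}L/D,$$

so $\ell\le r(1+\log_2\kappa)$. The same lemma gives, for $l\le\ell$,

$$\bar u_l\bar w_l\ge4^{\lfloor(\ell-l)/r\rfloor}\,\frac{\Delta^2}{2D^2}.$$

Let $A$ be the set of slow iterations in cycles $1,\dots,\ell$, and let $s=|A|$. Summing the bounds of Lemma 3.3 over these cycles, we get

$$K\le s+2r(1+\log_2\kappa)^2,\qquad \sum_{k\in A}|z^k|^{-2}\le B:=\frac{11r}{(1-m)^2}\frac{D^2}{\Delta^2}. \tag{3.5}$$

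We now use the three estimates of Lemma 3.2. The first gives $s\le4L^2B$. The Cauchy–Schwarz and Hölder inequalities give

$$s^2\le B\sum_{k\in A}|z^k|^2\le30qL^2B,\qquad s^3\le B\Big(\sum_{k\in A}|z^k|\Big)^2\le4q^2\Lambda^2B.$$

Thus $s$ is at most a constant multiple of

$$M=\min\{\kappa^2,\ q^{1/2}\kappa,\ (q\Lambda D/\Delta)^{2/3}\}.$$

Since $M\ge\kappa^{2/3}$, the same holds for the logarithmic term in (3.5). Hence $K\le C_1M$, where $C_1\ge1$ depends only on $m$. Solving each of the three inequalities for $\Delta$ gives $\Delta\le C_1^{3/2}\rho(K)$. □

**Remark 3.6.** Suppose that the oracle returns arbitrary subgradients of the $f_i$ instead of pieces. A linearization of $f_i$ at $y$ is then a convex combination of the pieces active at $y$. It is therefore exact at every point with the same active pieces. Lemma 3.1, and with it Theorem 3.5, remains valid with $2^q-1$ in place of $q$.

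## 4. A lower bound

In this section and the next, $S$ is the ball of radius $R=D/2$ about $x^1=0$.

We consider any method that makes $K$ calls at points $y^1,\dots,y^K\in S$ and then outputs $y^{K+1}\in S$. Each point may depend on all previous answers and on a random seed. The construction combines two standard devices: the maximum of coordinates of Nemirovski and Yudin [12], and a chain whose links are divided among the summands, as in Woodworth and Srebro [15].

**Theorem 4.1.** *Let $K\ge1$, $q\ge2$, $0<L\le\Lambda$ and $N\ge145(K+1)^7$. For every such method there are a problem (1.1) with parameters $q,L,\Lambda,D$ and $n=\lceil(K+1)/(q-1)\rceil$, and an oracle for it, such that*

$$f(y^{K+1})-f_*\ge\rho(K)/64$$

*with probability at least $3/4$.*

**Proof.** (i) *The problems.* Put $T=K+1$, $b_i=\min\{i(q-1),T\}$ for $0\le i\le n$, and

$$c=\frac R{\sqrt T},\qquad\delta=\frac c{6T^2},\qquad\gamma=\frac1{\sqrt2}\min\Big\{\frac L{\sqrt n},\frac\Lambda n\Big\}.$$

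For an injection $\pi:\{1,\dots,T\}\to\{1,\dots,N\}$, write $\xi_0=c$ and $\xi_j=x_{\pi(j)}$. Define

$$f_i(x)=\gamma\max\Big\{0,\ \max_{b_{i-1}<j\le b_i}\big(\xi_{b_{i-1}}-\xi_j-2j\delta\big)\Big\}.$$

Each $f_i$ has at most $q$ pieces. We give the zero piece the label $0$ and the others their index $j$. The oracle returns the active piece with the least label.

Each $f_i$ is $\sqrt2\gamma$-Lipschitz. A sum of one piece from each summand has a gradient with entries in $\{0,\pm\gamma\}$, at most $2n$ of them nonzero. So $L$ and $\Lambda$ are valid bounds.

We have $f\ge0$, and $f$ vanishes at $c\sum_je^{\pi(j)}\in S$. Thus $f_*=0$. Adding the pieces labelled $b_1,\dots,b_n$ gives $f(x)\ge\gamma(c-\xi_T-2nT\delta)$. Since $n\le T$,

$$f(x)\ge\gamma c/2\qquad\text{if }|\xi_T|<\delta. \tag{4.1}$$

(ii) *One call reveals one link.* Let $k\ge1$, and suppose that $|\xi_j|<\delta$ for all $j\ge k$. We claim that no piece with label $j>k$ is active at $x$. Let this piece belong to $f_i$.

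If $b_{i-1}\ge k$, its value is less than $\gamma(2\delta-2j\delta)<0$. If $b_{i-1}<k$, then piece $k$ also belongs to $f_i$, and it exceeds piece $j$ by $\gamma(\xi_j-\xi_k+2(j-k)\delta)>0$. This proves the claim.

(iii) *The other links stay hidden.* Fix the seed and choose $\pi$ uniformly at random. Consider an auxiliary run in which call $k$ is answered after deleting all pieces with labels above $k$. If the method is undefined on a resulting history, let it choose the origin. In this run, $y^k$ depends only on $\pi(1),\dots,\pi(k-1)$.

A point of $S$ has at most $R^2/\delta^2=36T^5$ coordinates of modulus at least $\delta$. Hence the event

$$|y^k_{\pi(j)}|<\delta\qquad\text{for all }1\le k\le j\le T$$

fails with probability at most $36T^7/(N-T)\le1/4$. When it holds, part (ii) and induction show that the true and auxiliary runs coincide, and (4.1) applies to the output $y^T$. Averaging over the seed, we find one $\pi$ for which the error is at least $\gamma c/2$ with probability at least $3/4$.

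(iv) Finally, $T\le2K$ and $n\le\max\{1,8K/q\}$. Together with $L\le\Lambda$, this gives

$$\frac{\gamma c}2\ge\frac D{8\sqrt K}\min\Big\{L,\ L\sqrt{\frac q{8K}},\ \frac{q\Lambda}{8K}\Big\}\ge\frac{\rho(K)}{64}.\qquad\square$$

## 5. Modifications that lose the rate

Algorithm 2.1 varies the weight, separates the summands and retains inactive pieces. We now remove these features one at a time.

A fixed weight $u$ already fails on linear functions. Take $N=1$ and $f(x)=uRx/(2K)$, which is $L$-Lipschitz for large $K$. Then $x^K\ge-R/2$, so the error is at least $uD^2/(16K)$. This rules out the rate $K^{-3/2}$.

For the other two modifications we allow *arbitrary* positive weights, even ones chosen with full knowledge of $f$. This includes the weights of [6, Procedure 2.2]. The examples are positively homogeneous, so the weight affects only the length of a trial step.

**Lemma 5.1.** *Let $f$ and its convex model $\hat f^k$ be positively homogeneous, and let $x^k=0$. Suppose that $p\ne0$ satisfies $\hat f^k\ge\langle p,\cdot\rangle$ and $\hat f^k(-p)=-|p|^2$. Then for every $u_k>0$, the point $y^{k+1}$ in (2.2) is a positive multiple of $-p$. If also $f(-p)\ge0$, the step is null.*

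**Proof.** The minimizer of $\langle p,x\rangle+u_k|x|^2/2$ over $S$ is a positive multiple of $-p$. The model agrees there with its minorant $\langle p,\cdot\rangle$, so this point solves (2.2), and $v_k<0$. If $f(-p)\ge0$, then $f(y^{k+1})\ge0>f(x^k)+mv_k$. □

### A single model

The basic method of [6], with unlimited storage, replaces (2.1) by

$$\hat f^k=\max_{j\le k}\sum_{i=1}^n\bar f_i(\cdot\,;y^j). \tag{5.1}$$

We construct a sum of two-piece functions on which this method takes the same directions as on a maximum of coordinates.

**Theorem 5.2.** *Let $K=2^h$ with an integer $h\ge1$. There are a problem (1.1) with $N=K$, $q=2$, $n\le2K^2$, $L=9h$ and $\Lambda=9h\sqrt K$, and an oracle for it, with the following property. For any positive weights and any $m\in(0,1)$, the method with model (5.1) satisfies*

$$f(y^k)-f_*\ge\frac{LD}{18\sqrt K\log_2K}=\frac{\Lambda D}{18K\log_2K}\qquad\text{for all }k\le K.$$

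**Proof.** (i) *A finite random experiment.* Choose $t$ uniformly from $\{1,\dots,h\}$. Divide $\{0,\dots,N-1\}$ into consecutive blocks $I$ of length $2^t$, with left halves $I^-$ and right halves $I^+$. Give the blocks independent uniform signs $\tau_I$, and put

$$(\mu_j,Y_j)=\begin{cases}(\tau_I/2,\ 0)&\text{if }j\in I^-,\\(0,\ -2h\tau_I)&\text{if }j\in I^+.\end{cases}$$

If $j<k$, exactly one value of $t$ puts $j$ and $k$ in the left and right halves of a common block. If $j\ge k$, no value does. Hence $\mathbb E\,\mu_jY_k$ equals $-1$ for $j<k$ and $0$ otherwise. This dyadic splitting is the one familiar from the Rademacher–Menshov inequality.

Conditionally on these choices, draw independent signs $s_0,\dots,s_{N-1}$ with means $\mu_0,\dots,\mu_{N-1}$. Put $\beta=3h$ and

$$X_k=Y_k+\beta\,\frac{s_k-\mu_k}{1-\mu_k^2},\qquad a=\sum_{k=1}^{N-1}X_k(e^{k+1}-e^k).$$

In both halves of a block, $X_k$ is nonzero and has the sign $s_k$. By conditional independence,

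$$\mathbb E\,s_jX_k=\begin{cases}-1&\text{if }j<k,\\ \beta&\text{if }j=k,\\0&\text{if }j>k.\end{cases}$$

Consequently the vectors $g^{j+1}:=e^N+\mathbb E\,s_ja$ are

$$g^1=e^1,\qquad g^{j+1}=e^{j+1}+\beta(e^{j+1}-e^j)\quad(1\le j<N). \tag{5.2}$$

For fixed $t$, the sums $\sum_{k\in I^+}(x_{k+1}-x_k)$ telescope to differences of disjoint pairs of coordinates. Thus $\sum_kY_k(x_{k+1}-x_k)$ has second moment at most $8h^2|x|^2$. The variables $X_k-Y_k$ are conditionally independent and centered, with variances at most $12h^2$. Since $\sum_k(x_{k+1}-x_k)^2\le4|x|^2$, we obtain

$$\mathbb E\langle a,x\rangle^2\le56h^2|x|^2\qquad\forall x\in\mathbb R^N. \tag{5.3}$$

By Carathéodory's theorem, we may move the probability onto at most $N^2+N(N+1)/2+1\le2N^2$ outcomes without changing the vectors $\mathbb E\,s_ja$ or the matrix $\mathbb E\,aa^{\mathrm T}$. This preserves (5.2) and (5.3).

(ii) *The problem.* Let

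$$f(x)=x_N+\mathbb E|\langle a,x\rangle|.$$

An outcome of probability $P$ contributes the summand with the two pieces $P\langle e^N\pm a,x\rangle$. By (5.3), $f$ has Lipschitz constant at most $1+\sqrt{56}\,h\le L$. The constants of the summands add up to at most $1+\mathbb E|a|\le1+\sqrt{56N}\,h\le\Lambda$.

At the origin, let the oracle choose the sign $s_0$, so that the summed subgradient is $g^1$. Put $d^k=-(e^1+\dots+e^k)$. For $k<N$ we have $\langle a,d^k\rangle=X_k$. Hence $f(d^k)>0$, and at every positive multiple of $d^k$ the summed subgradient is $g^{k+1}$. Also $\langle a,d^N\rangle=0$, so $f(d^N)=-1$ and $f_*\le-R/\sqrt N$.

(iii) *The run.* Suppose that $k<N$, $x^k=0$ and $\hat f^k=\max_{j\le k}\langle g^j,\cdot\rangle$. This holds for $k=1$. Let $p=-d^k/k$. By (5.2), $\langle g^j,p\rangle=1/k=|p|^2$ for all $j\le k$.

We check that $p$ is a convex combination of $g^1,\dots,g^k$. With $\lambda_{k+1}=0$, the equation $p=\sum_{j\le k}\lambda_jg^j$ reads

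$$(1+\beta)\lambda_j=1/k+\beta\lambda_{j+1}\quad(2\le j\le k),\qquad\lambda_1=1/k+\beta\lambda_2.$$

Its solution is positive. The coordinates of $p$ and of each $g^j$ add up to $1$, so $\sum_j\lambda_j=1$.

Lemma 5.1 now shows that the step is null and adds $g^{k+1}$ to the model. By induction, $f(y^k)\ge0$ for all $k\le N$. Since $R/\sqrt N=LD/(18h\sqrt K)$, the theorem follows. □

All multipliers in this run are positive, so the subgradient selection of [6] would discard nothing. On the same problem, Algorithm 2.1 halves the initial error within $O(\sqrt K\log K)$ calls, by Theorem 3.5.

### Separate models with deletion

We return to separate models, but now limit storage. At iteration $k$, each summand keeps only the stored pieces that attain $\hat f_i^k(y^{k+1})$, and then adds the piece returned at $y^{k+1}$. In the example below, the kept pieces are exactly those with positive multipliers. The rule is thus the most economical selection permitted in [6, Section 4].

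**Theorem 5.3.** *For every $K\ge1$ there are a problem (1.1) with $N=2$, $q=2$, $n=3K+1$ and $L=\Lambda=5K$, and an oracle for it, with the following property. For any positive weights and any $m\in(0,1)$, the method with this deletion rule satisfies*

$$f(y^k)-f_*\ge\frac{\Lambda D}{80\sqrt K}\qquad\text{for all }k\le K.$$

**Proof.** (i) *The problem.* Let $\sigma=1/(4\sqrt K)$. Choose $2\sigma\ge\sigma_1>\dots>\sigma_K\ge\sigma$, and let $\sigma_i=0$ for $K<i\le3K$. Define

$$H=K\sigma/2+\sum_i\sigma_i,\qquad c=(-1/2,\,H),\qquad a^i=((-1)^{i+1},\,-\sigma_i),$$

$$f(x)=\langle c,x\rangle+\sum_{i=1}^{3K}\max\{0,\langle a^i,x\rangle\}.$$

We call $\langle a^i,\cdot\rangle$ the *sloping* piece of summand $i$. Since $H\le5\sqrt K/8$, we have $\sigma_iH<1/2$ and $|c|+\sum_i|a^i|\le5K$. Moreover,

$$f_*\le f(0,-R)=-RK\sigma/2=-\Lambda D/(80\sqrt K).$$

It therefore suffices to show that $f(y^k)\ge0$ for $k\le K$.

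(ii) *The first step.* At the origin, let the oracle return the zero pieces. The number $\langle a^i,-c\rangle=(-1)^{i+1}/2+\sigma_iH$ is at least $1/2$ for odd $i$ and negative for even $i$. Hence

$$f(-c)\ge-1/4-H^2+3K/4>0.$$

Lemma 5.1 with $p=c$ shows that the first step is null.

We claim that for $k=1,\dots,K$, iteration $k+1$ starts with center $0$ and with the following stored pieces:

(a) the sloping piece, and possibly the zero piece, for $i<k$;

(b) both pieces for $i\ge k$ with $i-k$ even;

(c) only the zero piece for $i>k$ with $i-k$ odd.

The first step establishes this for $k=1$.

(iii) *The next trial point.* Assume the claim for some $k\le K$. Put

$$\nu=\frac{H-\sum_{i<k}\sigma_i-\sigma_k/2}{1+\sigma_k^2}\in(0,H),\qquad\lambda=\frac12+\sigma_k\nu\in(0,1).$$

Comparing coordinates gives

$$p:=c+\sum_{i<k}a^i+\lambda a^k=\nu\big((-1)^{k+1}\sigma_k,\ 1\big),$$

and therefore

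$$\langle a^i,-p\rangle=\nu\big(\sigma_i-(-1)^{i-k}\sigma_k\big). \tag{5.4}$$

This is positive in cases (a) and (c), zero for $i=k$, and negative for the other indices in (b). It follows that $\hat f^{k+1}\ge\langle p,\cdot\rangle$ and $\hat f^{k+1}(-p)=-|p|^2$.

The model is inexact at $-p$ only for the summands in (c). Also $|p|^2/\nu=K\sigma/2+\sigma_k/2+\sum_{i>k}\sigma_i$. Among the indices $i>k$, odd values of $i-k$ are at least as frequent as even ones. Thus

$$\begin{aligned}\frac{f(-p)}\nu&=-\frac{K\sigma+\sigma_k}2-\sum_{i>k}\sigma_i+\sum_{i>k,\ i-k\text{ odd}}(\sigma_i+\sigma_k)\\&\ge-\frac{K\sigma+\sigma_k}2+\sum_{i>k,\ i-k\text{ even}}(\sigma_k-\sigma_i)\\&\ge-\frac{K\sigma+\sigma_k}2+K\sigma_k\ \ge0.\end{aligned}$$

The last line uses the $K$ indices $i>K$ with $i-k$ even. By Lemma 5.1, $y^{k+2}$ is a positive multiple of $-p$, $f(y^{k+2})\ge0$, and the step is null.

(iv) *The next model.* By (5.4), the sloping pieces with $i\le k$ are active and are kept. For $i>k$ with $i-k$ even, the sloping piece is deleted and the oracle returns the zero piece. For $i>k$ with $i-k$ odd, the zero piece is kept and the oracle adds the sloping piece. This is the claim for $k+1$. □

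Without deletion, the first three calls reveal every piece of this function. With deletion, the method alternately forgets and relearns two groups of pieces.

## 6. Relations with other methods

Counting newly found pieces is the classical way to analyze separate models. Birge and Louveaux [3] used it to bound the number of iterations of the multicut L-shaped method, and Biel and Johansson [2] treated partial aggregation. In our setting this argument gives at most $n(q-1)$ null steps. Lemma 3.2 instead measures discoveries by their effect on the subgradient, and this removes $n$.

The closest recent work is that of Lin and Zhang [11], who also explain the benefit of retaining cuts by repeated visits to the same piece. They allow smooth pieces and prove linear convergence under quadratic growth. Their bound is proportional to the bundle size, which must cover the pieces of the whole objective that are visited. Fersztand and Sun [5] obtain an $O(\varepsilon^{-4/5})$ bound on the number of iterations needed for accuracy $\varepsilon$ on a smooth plus a polyhedral function, with constants depending on the polyhedral geometry. For fixed $q$, Theorem 3.5 gives $O((\Lambda D/\varepsilon)^{2/3})$ calls, with no growth or conditioning constant.

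Nesterov's smoothing [13] gives error $O(\Lambda D\sqrt{\log q}/K)$ for (1.1), but it evaluates all the pieces. The exponent $2/3$ also occurs, up to logarithms, for matrix games accessed by two-sided matrix–vector products; see Kornowski and Shamir [8] and their references. Both the problem class and the oracle there differ from ours.

Lemma 5.1 is a form of the known duality between cutting plane and conditional gradient steps [1, 5]. Zhang, Saha and Vishwanathan [16] gave slow examples for single-model cutting plane methods on hinge losses with a fixed quadratic regularizer. Theorem 5.2 covers all sequences of proximal weights. It also controls both $L$ and $\Lambda$, which the comparison with Theorem 3.5 requires.

## 7. Conclusions

For sums of polyhedral functions with at most $q$ pieces each, and an oracle that returns active pieces, (1.2) is the optimal worst-case error when the dimension and the number of summands are unrestricted. The disaggregated method of [6] attains it, given the bound $D$, if pieces are retained and the weights follow (2.4). No weight rule attains it with the single model (5.1) or with deletion of all inactive pieces.

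Two questions remain open here. We have not determined the worst case of the original weight procedure of [6] with the models (2.1). Also, Theorem 5.2 concerns proximal bundle methods only, and it does not give the complexity of (1.1) for arbitrary methods that see just the summed values and subgradients.
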